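# Frontiers and Exact Learning of ELI Queries under DL-Lite Ontologies with Functional Roles: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Jung, and Lutz showed that $\mathcal{ELI}$ queries (ELIQs) have polynomial frontiers and are polynomial time learnable from membership queries under DL-Lite ontologies with role inclusions or with functional roles. They require that no inverse functional role occurs in an existential restriction on the right-hand side of an inclusion. We drop this requirement for unqualified restrictions and determine exactly which ontologies remain well behaved. Our language contains both of their dialects and all of standard $\textit{DL-Lite}_{\mathcal F}$. Finite frontiers always exist iff a certain graph of roles is acyclic, and its number of paths determines their worst-case size up to a polynomial. Learning from membership queries is possible under a strictly weaker condition, which we also characterize. Both conditions are decidable in polynomial time. In particular, under each $\textit{DL-Lite}_{\mathcal F}$ ontology, ELIQs are either learnable in polynomial time or not learnable at all.

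## 1 Introduction

Writing a query in the presence of a description logic ontology requires both logical skill and knowledge of the domain. Exact learning [Angluin, 1988] separates the two: a learner constructs the query by asking an expert whether given individuals in given ABoxes are answers. We study learning from such *membership queries* alone, for tree-shaped unary conjunctive queries (ELIQs) and DL-Lite ontologies.

The standard tool is the *frontier* of a query, a complete set of its least general proper generalizations. Funk, Jung, and Lutz [2022a], henceforth FJL, compute frontiers in polynomial time for $\textit{DL-Lite}^{\mathcal H}$ and $\textit{DL-Lite}^{\mathcal F-}$ and derive a polynomial time learner. The latter dialect forbids $\exists R$ on right-hand sides when $R^-$ is functional. It thus cannot say that every employee has an identifier and that no identifier is shared. FJL give one ontology outside this dialect under which frontiers can be infinite.

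We locate the boundary in a language $\textit{DL-Lite}^*$ that contains both dialects of FJL, the combination proposed in their outlook, $\textit{DL-Lite}_{\mathcal F}$ [Calvanese et al., 2007], and the attribute-free part of $\textit{DL-Lite}_{\mathcal A}$ [Poggi et al., 2008]. With an ontology $\mathcal O$ we associate a graph $L_{\mathcal O}$ of roles and prove the following.

1. All ELIQs have finite frontiers iff $L_{\mathcal O}$ is acyclic. Frontiers of reduced queries can then be computed in time polynomial in the input and in the number of paths of $L_{\mathcal O}$. The dependence on this number is necessary (Theorem 1).
2. All ELIQs are uniquely characterized by finitely many examples iff the cycles of $L_{\mathcal O}$ satisfy two conditions, in which case we call $\mathcal O$ *closable* (Theorem 2).
3. ELIQs are learnable from membership queries iff $\mathcal O$ is closable. For fixed $\mathcal O$, polynomial time suffices if no role on a cycle of $L_{\mathcal O}$ has a proper superrole (Theorem 3).

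In the dialects of FJL, the graph has no arcs at all. The third result shows that polynomial time learning remains possible where finite frontiers do not exist. The boundary is not monotone in the ontology. For
$$\mathcal O_0=\{\exists r\sqsubseteq\exists r^-,\ \exists r^-\sqsubseteq\exists r,\ \exists r\sqsubseteq\exists s,\ \mathsf{func}(r),\ \mathsf{func}(r^-)\},$$
our theorems give:

| Ontology | Frontiers | Learnable from membership queries |
|---|---|---|
| $\mathcal O_0$ | may be infinite | in polynomial time |
| $\mathcal O_0\cup\{\mathsf{func}(s)\}$ | may be infinite | no |
| $\mathcal O_0\cup\{\mathsf{func}(s),\mathsf{func}(s^-)\}$ | polynomial | in polynomial time |

The lemmas are proved in the appendix.

**Related Work.** Our frontier construction extends the generalize-and-compensate method of FJL, which builds on [ten Cate and Dalmau, 2021]. From these papers we also take the minimization and cycle doubling subroutines. Our lower bounds elaborate the out-and-back path queries of FJL. To our knowledge, the strongest earlier positive results are in Funk's thesis [2025], which combines role inclusions with functionality but keeps the restriction on inverse functional roles. Equivalence queries are used in [Funk et al., 2022b] to handle conjunction.

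Unique characterizations that do not come from frontiers are given by Jung et al. [2024] for $\mathcal{ALCHI}$. They have exponential size, and that logic lacks functional roles. Characterizations of other concept languages and of ontologies are studied in [ten Cate et al., 2024; Funk et al., 2026].

The first condition of closability is cycle reversion, known from finite model reasoning [Cosmadakis et al., 1990; Rosati, 2008; Ibáñez-García et al., 2014]. Here it is needed only for certain cycles, and it is not sufficient on its own. Completing partial injections to permutations while preserving given paths is an idea from group theory [Hall, 1949; Stallings, 1983].

## 2 Preliminaries

**Ontologies and ABoxes.** A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{ELI}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists R.C$. *Basic concepts* are $\top$, concept names, and $\exists R=\exists R.\top$. An ontology is a finite set of

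- concept inclusions (CIs) $B\sqsubseteq C$, with $B$ basic and $C$ an $\mathcal{ELI}$ concept;
- role inclusions (RIs);
- disjointness constraints between basic concepts or between roles;
- assertions $\mathsf{func}(R)$.

The semantics is the usual one, with the unique name assumption. We call $R$ *functional* if $\mathsf{func}(R)\in\mathcal O$, *injective* if $R^-$ is functional, and *bijective* if it is both. An ontology is in $\textit{DL-Lite}^*$ if

- **(R1)** no functional or injective role is the right-hand side of an RI, and
- **(R2)** if $\exists R.C$ occurs in the right-hand side of a CI and $R$ is injective, then $C=\top$.

All ontologies below are of this kind. Let $\sqsubseteq^*$ be the reflexive and transitive closure of the RIs and their inverses. If $R\sqsubseteq^*S$, then $S$ is a *superrole* of $R$, and a *proper* one if $S\ne R$. By (R1), a proper superrole is neither functional nor injective.

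Role assertions of an ABox are called *edges*, and $R(a,b)$ is the same edge as $R^-(b,a)$. The *type* $\mathrm{tp}(a)$ consists of $\top$ and the concept names asserted for $a$. An ABox *respects functionality* if no individual has two $R$-neighbors for a functional $R$. Every ABox has a distinguished *root*. Homomorphisms between rooted structures, written $\to$, preserve roots.

**Queries.** An ELIQ is an $\mathcal{ELI}$ concept, identified with a tree-shaped ABox whose individuals are called *variables*. After merging variables, we may assume that ELIQs respect functionality. We consider only ELIQs that are satisfiable w.r.t. $\mathcal O$. They may use symbols that do not occur in $\mathcal O$. Our lower bounds need at most two such concept names, which could equally be added to $\mathcal O$ by tautologies.

We write $\mathcal A\models q$ if the root of $\mathcal A$ is a certain answer to $q$ w.r.t. $\mathcal O$, and $q\subseteq q'$ if $\mathcal O\models q\sqsubseteq q'$. If $q\subseteq q'\not\subseteq q$, then $q'$ is a *proper generalization* of $q$. A *frontier* of $q$ is a set $\mathcal F$ of proper generalizations such that every proper generalization $q'$ satisfies $p\subseteq q'$ for some $p\in\mathcal F$.

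**Normal form and universal models.** Fix a finite signature $\Sigma$ containing the symbols of $\mathcal O$ and of the queries at hand. For each role $R$ over $\Sigma$, add an auxiliary name $A_R$ with $\exists R\sqsubseteq A_R$ and $A_R\sqsubseteq\exists R$. Also add an auxiliary name $X_C$, axiomatized to imply $C$, for each compound subconcept $C$ of a right-hand side. All other CIs can then be put in the forms $A\sqsubseteq B$ and $A\sqsubseteq\exists R.B$, where $A,B$ are names and $\top$ counts as a name. This preserves (R1) and (R2).

Let $\preceq$ be the least preorder on names such that

- $A\preceq\top$, and $A\preceq B$ if $A\sqsubseteq B\in\mathcal O$;
- $A\preceq A_R$ if $A\sqsubseteq\exists R.B\in\mathcal O$, and $A_R\preceq A_S$ if $R\sqsubseteq^*S$;
- $(\dagger)$ $A_{R^-}\preceq B$ if $R$ is functional, $A_R\preceq A$, and $A\sqsubseteq\exists R.B\in\mathcal O$.

We write $\mathrm{cl}$ for upward closure under $\preceq$. An element $u$ *pushes* $B$ along a functional role $R$ if $A\sqsubseteq\exists R.B\in\mathcal O$ for some $A\in\mathrm{tp}(u)$. An ABox is *saturated* if its types are upward closed and, for every edge $R(a,b)$, $A_R\in\mathrm{tp}(a)$ and $\mathrm{tp}(b)$ contains all names that $a$ pushes along $R$. Saturating an ABox takes polynomial time and adds only consequences.

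The structure $U_{\mathcal A}$ arises from the saturation of $\mathcal A$ by recursively giving each element $u$ the following *anonymous children*:

- for each non-functional $R$ and each $B$ such that $A\sqsubseteq\exists R.B\in\mathcal O$ for some $A\in\mathrm{tp}(u)$, one child of type $\mathrm{cl}\{A_{R^-},B\}$;
- for each functional $R$ with $A_R\in\mathrm{tp}(u)$ such that $u$ has no $R$-neighbor, one child whose type is the closure of $A_{R^-}$ and the names that $u$ pushes along $R$.

The child is joined to $u$ by an $R$-edge and is said to be *generated by* $R$. An $R$-edge *carries* all superroles of $R$. By (R2), an element has at most one child generated by a given injective $R$, and its type is $\mathrm{cl}\{A_{R^-}\}$. Inside ELIQs we speak of *successors* rather than children.

**Lemma 1.** *Let $\mathcal A$ respect functionality. Every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $U_{\mathcal A}$. If such a homomorphism exists, then $U_{\mathcal A}$ is a model of $\mathcal O$, and $\mathcal A\models q$ iff $q\to U_{\mathcal A}$.*

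For a satisfiable ABox $\mathcal A$, obtain $\mathcal A^\circ$ by replacing each auxiliary assertion with a tree for the concept it stands for, and merging neighbors as functionality demands.

**Lemma 2.** *Let $q$ be free of auxiliary names. Then $\mathcal A\models q$ w.r.t. the normal form iff $\mathcal A^\circ\models q$ w.r.t. the original ontology. If $p$ is an ELIQ with $q\subseteq p$, then $q\subseteq p^\circ$.*

Frontiers, examples, membership queries and hypotheses can thus be translated back, and we assume normal form from now on.

**Reduced queries.** An ELIQ is *reduced* if it is saturated and deleting a non-root leaf never yields an equivalent query. This corresponds to the saturation and minimality assumed in the construction of FJL. Every ELIQ can be reduced using polynomially many containment tests. Such tests can be NP-hard [Kikot et al., 2011], but our learner does not need them.

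**Lemma 3.** *If $q$ is reduced, the identity is the only homomorphism $q\to U_q$.*

**The role graph.** The vertices of the graph $\Gamma_{\mathcal O}$ are the injective roles $R$ with $\exists R$ satisfiable. Let $R$ be a vertex and let $S\neq R^-$ be a role with $\mathcal O\models\exists R^-\sqsubseteq\exists S$, or equivalently $A_{R^-}\preceq A_S$.

- If $S$ is injective, there is an arc $R\to S$.
- Otherwise, $R$ *leaks via* $S$.

A vertex with a proper superrole $S$ leaks via $S^-$. A vertex is *leaky* if it reaches, in zero or more steps, a vertex that leaks. Let $L_{\mathcal O}$ be the subgraph induced by the leaky roles. Let $N_{\mathcal O}$ be one plus the number of paths $R_1\to\dots\to R_n$ in $L_{\mathcal O}$, where $n\ge1$ and vertices may repeat. Roles on cycles of $L_{\mathcal O}$ are *looping*.

**Definition 1.** $\mathcal O$ is *closable* if

- **(C1)** for each arc $R\to S$ on a cycle of $L_{\mathcal O}$, $R$ is functional and $\mathcal O\models\exists S\sqsubseteq\exists R^-$; and
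- **(C2)** there is no path $R_0\to\dots\to R_n$, $n\ge0$, of bijective roles such that $R_0$ is looping and $R_n$ leaks via a functional role.

**Lemma 4.** *$L_{\mathcal O}$ can be computed, and closability decided, in polynomial time. If $\mathcal O$ is closable, then looping roles are bijective and their inverses are looping.*

## 3 Frontiers in $\textit{DL-Lite}^*$

**Theorem 1.** *Let $\mathcal O$ be a $\textit{DL-Lite}^*$ ontology.*

1. *If $L_{\mathcal O}$ is acyclic, then a frontier of any reduced ELIQ $q$ can be computed in time polynomial in $\|q\|+\|\mathcal O\|+N_{\mathcal O}$.*
2. *If $L_{\mathcal O}$ is acyclic with $\rho\geq1$ vertices, then for some ELIQ $B\sqcap\exists R$, every frontier has a member with at least $(N_{\mathcal O}-1)/\rho^2$ variables.*
3. *If $L_{\mathcal O}$ has a cycle, then some ELIQ $B\sqcap\exists R$ has no finite frontier.*

For the dialects of FJL and their combination, $N_{\mathcal O}\le\|\mathcal O\|+1$. In general, a finite $N_{\mathcal O}$ can be exponential in $\|\mathcal O\|$.

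We give the construction for Point 1 in the generality needed in Section 4. Let $\mathcal O$ be closable and $q$ reduced.

**Step 1: Build a scaffold.** The *hull* of $q$ consists of its variables and all elements of $U_q$ that are reached from them through children generated by leaky roles. This is the part of $U_q$ that has to be made explicit. A scaffold is a finite substitute for it.

**Definition 2.** A *scaffold* for $q$ consists of a finite, connected, saturated ABox $G\supseteq q$ without loops or parallel edges, and a model $M$ of $\mathcal O$, such that:

- **(G1)** $M$ arises from $G$ as $U_G$ does, except that elements of $G$ get no new children for leaky roles. Where a child for a non-functional leaky role is required, a *designated* neighbor in $G$ serves as that child. The variables of $q$ have the same types and incident edges in $M$ as in $U_q$.
- **(G2)** Every non-looping edge of $G$ is a bridge. If an edge leads to a designated child, no variable lies on the child's side.
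- **(G3)** Let $x$ be a variable and $A$ a name such that $A_S\not\preceq A$ for all edges $S(x,v)$ of $q$. Then deleting from $G$ the edges $S(x,v)$ with $A_S\preceq A$ disconnects all these $v$ from $q$.
- **(G4)** The identity is the only homomorphism $q\to M$.

If $L_{\mathcal O}$ is acyclic, the hull is a tree with at most $|\mathrm{var}(q)|\cdot N_{\mathcal O}$ elements. By Lemma 3, it forms a scaffold with $M=U_q$.

Let $G^+$ be the ABox consisting of $G$ and its neighbors in $M$. A *cell* is a connected component of $G$ under bijective edges. By (G2), the cells form a tree.

**Step 2: Choose a defect.** An edge $R(x,y)$ of $q$, directed away from the root, is *hard* if $R$ is functional and *soft* otherwise. A *block* is a component of $q$ under hard edges. An atom $A(x)$ of $q$ is *essential* if

- **(E1)** $\top\not\preceq A$, and $A$ is $\preceq$-minimal in $\mathrm{tp}(x)$;
- **(E2)** $A_S\not\preceq A$ for all edges $S(x,v)$ of $q$; and
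- **(E3)** no name $B\preceq A$ is pushed to $x$ along an edge of $q$.

A *defect located at* $x$ is an essential atom $A(x)$ or a soft edge $R(x,y)$. It belongs to the block of $x$.

**Step 3: Generalize and compensate.** For each defect $\mu$ of the root block, we assemble an ABox $D_\mu$ from copies of cells and of $G^+$. We write $e^\downarrow$ for the original of a copied element $e$. A cell copy may have a defect as its *mode*. We start with a copy of the cell of the root, in mode $\mu$.

Whenever a copy in mode $A(x)$ contains $x$, we *weaken* it. That is, we delete at $x$ all names $B\preceq A$ and all edges $S(x,v)$ with $A_S\preceq A$, and discard what becomes disconnected from $x$.

For each element $e$ of a cell copy, put $u=e^\downarrow$. For each non-bijective $S$ and each $v$ such that $S(u,v)$ holds in $M$, use the first applicable rule below. To *attach* something means to add a fresh copy of it and an $S$-edge from $e$ to the copy of $v$. That copy of $v$ is its *entry*. The entry of the initial copy is the root.

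1. If $S$ is functional, $e$ is the entry, and its copy was attached by $S^-$, do nothing.
2. If the mode is $A(u)$ and $A_S\preceq A$, do nothing.
3. Suppose the mode is the soft edge $R(u,v)$ and $S\sqsubseteq^*R$. If $S=R$, attach the cell of $v$ once for each defect of the block of $v$, with that defect as its mode. Otherwise do nothing.
4. If $S(u,v)$ is a hard edge and the mode is located at or below $v$, attach the cell of $v$ in the same mode.
5. If $S$ is injective, attach the cell of $v$ without a mode if $v\in G$, and do nothing otherwise.
6. Attach $G^+$.

**Example 1.** Let $\mathcal O=\{A\sqsubseteq\exists r,\ \exists r^-\sqsubseteq\exists s,\ \mathsf{func}(r),\ \mathsf{func}(r^-)\}$ and $q=A\sqcap B$. The hull is a single cell, made up of the root and its $r$-child. The defects are the two atoms of $q$, and Rule 6 applies at the child. Up to equivalence, we obtain $A\sqcap C$ and $B\sqcap C$, where $C=\exists r.\exists s.\exists s^-.\exists r^-.(A\sqcap B)$.

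**Lemma 5.** *The ABoxes $D_\mu$ can be computed in time polynomial in $\|G\|+\|\mathcal O\|$, and they are trees if $G$ is. Moreover:*

1. *$D_\mu$ is saturated and satisfiable, and $D_\mu\to M$;*
2. *$D_\mu\not\models q$;*
3. *every proper generalization $q'$ of $q$ satisfies $D_\mu\models q'$ for some $\mu$.*

For $M=U_q$, this says that the $D_\mu$ form a frontier, which proves Point 1 of Theorem 1. Points 2 and 3 follow from the next lemma.

**Lemma 6.** *Suppose that $L_{\mathcal O}$ has $\rho$ vertices and at least $k$ paths starting with $R$. Let $B$ be a name not in $\mathcal O$. Then every frontier of $B\sqcap\exists R$ has a member with at least $k/\rho$ variables.*

## 4 Uniquely Characterizing ELIQs

A set of rooted ABoxes, each labeled positive or negative, *uniquely characterizes* $q$ if $q$ is, up to equivalence, the only ELIQ that agrees with all labels.

**Theorem 2.** *Every ELIQ has a finite unique characterization w.r.t. a $\textit{DL-Lite}^*$ ontology $\mathcal O$ iff $\mathcal O$ is closable. If $\mathcal O$ is fixed and closable, and no looping role has a proper superrole, then polynomial size suffices.*

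For the positive part, we fold an infinite hull into a finite scaffold while keeping the part that $q$ can reach intact.

**Positions.** If no looping role has a proper superrole, the *position* of an element of a rooted tree is the product of the looping roles on the path from the root. The product is taken in the free group over the looping role names. Otherwise, the position is the depth. Let $\mathrm{pos}(d)$ be the set of positions of the variables of an ELIQ $d$. In both cases:

$(\ast)$ A homomorphism from a root path of $d$ into $U_p$, with $p$ an ELIQ, reaches only elements with positions in $\mathrm{pos}(d)$.

In the first case, an edge that carries a looping role carries no other role, so positions are preserved. In the second case, depth cannot increase.

**Closing the hull.** Let $W\supseteq\mathrm{pos}(q)$ be a finite set of positions. A hull element is *near* if it and all its ancestors have positions in $W$. Let $G_0$ consist of the near elements and their children in the hull.

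The *sort* of a looping role $T$ is the $\preceq$-equivalence class of $A_T$. A *port* is a pair $(u,s)$ with $s\subseteq\mathrm{tp}(u)$ a sort. It is *complete* if $u$ has a $T$-neighbor for every looping $T$ of sort $s$. A looping edge $T(u,v)$ links the port of $u$ for the sort of $T$ to the port of $v$ for the sort of $T^-$. A *piece* is a connected component of ports.

Starting from $G_0$, apply the following steps exhaustively.

- **(a)** If $u$ lacks a child required for a leaky, non-looping role $R$, add it with type $\mathrm{cl}\{A_{R^-}\}$.
- **(b)** If a piece has an incomplete port, let $K$ be the set of sorts connected to its sorts by looping roles. Add new elements $u$, each with a type $\mathrm{cl}(s)$, $s\in K$, and put their ports $(u,s)$ into the piece, so that all sorts in $K$ occur equally often. Extend each looping role name $r$ with sort in $K$ to a bijection between the piece's ports for the sorts of $r$ and $r^-$, avoiding loops and parallel edges. Discard new elements that are not connected to the old ports.

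Let $G_W$ be the result, and obtain $M_W$ by attaching all children that are still missing.

**Lemma 7.** *Let $\mathcal O$ be closable and $q$ reduced. The construction can be carried out, terminates, and yields a scaffold $(G_W,M_W)$. If $d$ is an ELIQ with $\mathrm{pos}(d)\subseteq W$ and $d\to M_W$, then $q\subseteq d$. If $\mathcal O$ is fixed and no looping role has a proper superrole, the construction takes polynomial time.*

By Lemma 5, the positive example $q$ and the negative examples $D_\mu$ for $W=\mathrm{pos}(q)$ uniquely characterize $q$. The other direction of Theorem 2 follows from the next lemma.

**Lemma 8.** *If $\mathcal O$ is not closable, there are an ELIQ $q$ and proper generalizations $q_2,q_3,\dots$ of $q$ with the following property. If $\mathcal A$ has at most $k$ individuals and $(k+5)!$ divides $n$, then $\mathcal A\models q$ iff $\mathcal A\models q_n$.*

## 5 Learning ELIQs under Ontologies

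The learner knows $\mathcal O$ and a finite signature $\Sigma$ of the target ELIQ $q_T$. It may ask whether $\mathcal A\models q_T$, and must output an ELIQ equivalent to $q_T$. As in FJL, if $\mathcal O$ has concept disjointness constraints, the learner also receives a *seed*: a satisfiable $\Sigma$-ABox $\mathcal A_0$ with $\mathcal A_0\models q_T$. Let $n_T$ be the total size of $q_T$, $\Sigma$, and the seed.

**Theorem 3.** *Let $\mathcal O$ be a $\textit{DL-Lite}^*$ ontology.*

1. *If $\mathcal O$ is not closable, then ELIQs are not learnable under $\mathcal O$ from membership queries, even with a seed and unlimited time.*
2. *If $\mathcal O$ is closable, then they are learnable. If moreover no looping role has a proper superrole, then for fixed $\mathcal O$ the time is polynomial in $n_T$.*
3. *If $L_{\mathcal O}$ is acyclic, the time is polynomial in $n_T+\|\mathcal O\|+N_{\mathcal O}$, uniformly in $\mathcal O$.*

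**Corollary.** *Under every $\textit{DL-Lite}^*$ ontology without role inclusions, ELIQs are either learnable from membership queries in polynomial time or not learnable from them at all. Which case holds is decidable in polynomial time.*

For Point 1, take $q$ and $q_n$ from Lemma 8 and run a learner with $q$ as both target and seed. It asks finitely many questions. For suitable $n$, the same seed and answers are valid for the target $q_n$, so the learner fails on $q$ or on $q_n$.¹

¹ The ontology used for Theorem 8 of FJL violates (C1), so this also proves that theorem. The claim in the proof in their arXiv appendix does not hold for the ABox $\{r(a,b),r(b,a),s(a,c),s(b,c),A(b)\}$, and we do not rely on it.

**The seed.** Without concept disjointness, the learner builds a seed itself. Let $r_1,\dots,r_k$ be the satisfiable role names in $\Sigma$. Take individuals $\mathbb Z_{2k+1}$, edges $r_i(j,j+i)$, and all satisfiable concept names at every individual. There are no loops or parallel edges, so closing under RIs gives a model of $\mathcal O$. Every satisfiable $\Sigma$-ELIQ maps into it.

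**The subroutines.** Both are as in FJL. They take a saturated, satisfiable ABox with $\mathcal A\models q_T$.

- $\mathsf{minimize}$ deletes edges for as long as the oracle still answers "yes". It keeps only the component of the root and does not change types.
- $\mathsf{treeify}$ first minimizes. While some edge $r(a,b)$ lies on a cycle (loops and parallel edges included), it takes two copies of the ABox without that edge, adds $r(a,b')$ and $r(a',b)$, and minimizes again.

**Lemma 9.** *$\mathsf{treeify}(\mathcal A)$ runs in time polynomial in $\|\mathcal A\|+\|q_T\|+\|\mathcal O\|$. It returns a reduced ELIQ $d$ with $d\to\mathcal A$ and $d\subseteq q_T$. Every homomorphism $q_T\to U_d$ has all variables of $d$ in its image.*

**The algorithm.** If the scaffold has cycles, treeifying $D_\mu$ need not produce a generalization of the hypothesis. But whenever it fails to do so, it reveals a new position of the target. We add that position to $W$ and rebuild the scaffold.

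> $q:=\mathsf{treeify}(\text{saturation of }\mathcal A_0)$; $W:=\mathrm{pos}(q)$
>
> **while** some $D_\mu$ built from $q$ and $(G_W,M_W)$ satisfies $D_\mu\models q_T$ **do**
> - $d:=\mathsf{treeify}(D_\mu)$
> - **if** $\mathrm{pos}(d)\subseteq W$ **then** $q:=d$ **else** $W:=W\cup\mathrm{pos}(d)$
>
> **return** $q$

**Lemma 10.** *Throughout the run, $\mathrm{pos}(q)\subseteq W\subseteq\mathrm{pos}(q_T)$. The algorithm returns an ELIQ equivalent to $q_T$ after polynomially many rounds in $n_T+\|\mathcal O\|$.*

With Lemmas 5, 7 and 9, this proves Point 2 of Theorem 3. If $L_{\mathcal O}$ is acyclic, there is only one position and $G_W$ is the hull. This gives Point 3.

## 6 Outlook

Three cases remain open. First, if looping roles have proper superroles, we characterize learnability, but our learner may need exponential time. Second, when $L_{\mathcal O}$ has cycles, our polynomial depends on $\mathcal O$, and we have not determined the best dependence. Third, the classification does not cover ontologies that violate (R1) or (R2). In particular, it leaves out qualified restrictions on injective roles, which the unrestricted $\textit{DL-Lite}^{\mathcal F}$ of FJL admits.

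## A Proofs for Section 2

**Proof of Lemma 1.** All clauses defining $\preceq$ and saturation are sound. So a homomorphism into a model can be extended child by child.

By construction and (R1), $U_{\mathcal A}$ satisfies the RIs and the functionality assertions. The CIs hold by construction, with one case to check: $A\sqsubseteq\exists R.B$ with $R$ functional, at an anonymous $u$ whose $R$-neighbor is its parent. Then $u$ was generated by the injective role $R^-$, so $A\in\mathrm{tp}(u)$ means $A_R\preceq A$. The parent has $A_{R^-}$, and hence has $B$ by $(\dagger)$.

A violation of disjointness would be preserved by the homomorphism into a model. Thus $U_{\mathcal A}$ is a model that maps into all models of $\mathcal A$ and $\mathcal O$. ∎

When the target is itself built by attaching children, we use the *canonical* extension. It sends a child for a functional $R$ to the unique $R$-neighbor, and a child for a non-functional $R$ and name $B$ to the corresponding child.

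**Proof of Lemma 2.** Each auxiliary name implies the concept it stands for. So $\mathcal A^\circ$ maps into $U_{\mathcal A}$ by a homomorphism that fixes the individuals of $\mathcal A$. In particular, no two of them are merged, and $\mathcal A^\circ\models q$ implies $\mathcal A\models q$.

Conversely, a model of the original ontology expands to a model of the normal form by interpreting auxiliary names as their concepts. This turns models of $\mathcal A^\circ$ into models of $\mathcal A$, and gives $p$ and $p^\circ$ the same extension. ∎

**Proof of Lemma 3.** Suppose that $h:q\to U_q$ misses a variable. Its image is connected, so it misses a leaf $y$ and all descendants of $y$. Deleting $y$ from the saturated $q$ changes no other type and removes no other child. So $q\to U_{q-y}$, contradicting reducedness.

Thus every such $h$ is an automorphism of the tree $q$. If $h$ is not the identity, take a moved variable $y$ of least depth. It is sent to a sibling. Using $h$ on the subtree of $y$ and the identity elsewhere gives a homomorphism that misses $y$, a contradiction. ∎

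**Proof of Lemma 4.** The relation $\preceq$ is computable in polynomial time, so it remains to decide satisfiability of $\exists R$. A violation of disjointness at an element, or on an edge to a child, is caused by at most two names in the element's type. Any two names in the type of a child, together with its existence, are caused by at most two names in the type of its parent. The unsatisfiable pairs of names can thus be computed by a polynomial fixed point iteration.

Now assume (C1), and let $R_1\to\dots\to R_m\to R_1$ be a cycle of $L_{\mathcal O}$, with indices modulo $m$. Its roles are bijective, and $A_{R_i^-}$ is equivalent to $A_{R_{i+1}}$. So the arcs $R_{i+1}^-\to R_i^-$ form a cycle of $\Gamma_{\mathcal O}$.

Follow a path from the first cycle to a leak until it first departs from that cycle. This yields an $i$ and a role $S\notin\{R_i^-,R_{i+1}\}$ with $A_{R_i^-}\preceq A_S$ that is leaky or not injective. Since $A_{R_{i+1}}\preceq A_S$, the role $R_{i+1}^-$ is leaky, and so is the whole reversed cycle. ∎

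## B Proofs for Section 3

**Proof of Lemma 5.**

*Size.* By induction on the depth of blocks, the copies with a given mode in $D_\mu$ follow a single path from the top of a block to the location of that mode. So there are at most $|\mathrm{var}(q)|$ of them.

Copies without a mode are created by crossing bridges along injective, non-functional roles. No bridge can be crossed in both directions in this way. So a copy with a mode gives rise, through repeated use of Rule 5, to at most one copy of each cell. Copies of $G^+$ are not processed further. The size is therefore polynomial. Every copy is attached by a single edge, so trees yield trees.

*Point 1.* The map $\cdot^\downarrow$ is a homomorphism to $M$. Functionality is respected: $M$ satisfies it, Rule 1 protects the entries of cell copies, and Rule 6 uses only non-injective roles.

Saturation can fail only at a weakened copy of $x$, in a mode $A(x)$. Its type is upward closed. Every edge $S$ at it has $A_S\not\preceq A$, by weakening, Rule 2, and (E2) for the entry edge. Suppose that a name $B\preceq A$ is pushed to it along $T$. By (E3), the edge does not come from $q$. By (G1), the pushing element is then a copy of a child of $x$ generated by the injective role $T^-$. Now $(\dagger)$ gives $A_{T^-}\preceq B\preceq A$, which we have just excluded. Satisfiability follows from Lemma 1.

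*Point 2.* Extend $\cdot^\downarrow$ canonically to $U_{D_\mu}$, and suppose that $h:q\to U_{D_\mu}$. By (G4), $h(x)^\downarrow=x$ for all variables $x$.

Suppose that $h$ sends the top of a block to the entry of a copy whose mode $\nu$ belongs to that block. This holds for the root. By functionality and Rule 4, $h$ sends the location $x$ of $\nu$ to its copy in mode $\nu$. If $\nu=A(x)$, this is impossible, as $A$ was deleted there.

So let $\nu=R(x,y)$. Then $h(y)$ is an $R$-neighbor of $h(x)$ with original $y$. It is not anonymous, since the canonical extension maps anonymous children to non-variables or along functional edges. By Rule 3, $h(y)$ is the entry of a copy whose mode belongs to the block of $y$. We have reached the same situation one block lower, which cannot go on forever.

*Point 3.* Assume that $q'$ is saturated, and fix $g:q'\to U_q$. Let $\kappa:U_q\to M$ be the canonical extension of the identity on $q$, and put $f=\kappa\circ g$. By (G1), $\kappa$ sends anonymous children of variables to non-variables.

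The root of $q'$ is *primary*. A successor $z'$ of a primary $z$, with edge $S(z,z')$, is *primary* if $g(z')$ is a successor of $g(z)$ in $q$ and the edge $R(g(z),g(z'))$ has $S\sqsubseteq^*R$. We say that a primary $z$ lies *over* $g(z)$.

A primary $z$ over $x$ is *complete* if it has all names $A$ with $A(x)$ essential, and has a complete primary successor over each successor of $x$.

Let $z$ be primary over the top of a block, and let $\nu$ be a defect of that block located at $x$. We say that $z$ *exhibits* $\nu$ if every primary $z_1$ over $x$, at or below $z$, satisfies the following:

- if $\nu=A(x)$, then $A\notin\mathrm{tp}(z_1)$;
- if $\nu=R(x,y)$, then $z_1$ has no complete primary successor over $y$.

There is at most one such $z_1$, since $q'$ respects functionality.

**Claim 1.** The root of $q'$ is incomplete. Every incomplete primary variable over the top of a block exhibits a defect of that block.

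By (R2), names other than $\top$ are pushed across an edge in at most one direction. As $q$ is a tree, the dependencies in (E1)–(E3) are well founded. So all atoms of $q$ follow from its edges and essential atoms, and a complete root would give $q'\subseteq q$.

Next, every non-root leaf $y$ of $q$, with edge $R(x,y)$, has an essential atom. Otherwise, the child that $x$ has in $U_{q-y}$ due to $A_R\sqsubseteq\exists R$ could replace $y$, and $q$ would not be reduced.

Now start at an incomplete variable and follow incomplete primary successors over hard edges as far as possible. The last variable lacks one of three things: an essential name, a complete successor over a soft edge, or any primary successor over a hard edge to some $y$. The first two cases give an exhibited defect. In the third, take a leaf of the block at or below $y$. It has a soft edge or is a leaf of $q$, so some defect is located there. That defect is exhibited vacuously. This proves Claim 1.

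Let the root exhibit $\mu$. We define $h:q'\to U_{D_\mu}$ from the top down. Each step either maps a whole subtree or maps one variable into a cell copy and declares it *active*. The root is active.

The *run* of $z$ is the longest final segment of the path from the root to $z$ that consists of bijective edges. For active $z$, we maintain:

- **(I1)** $h(z)^\downarrow=f(z)$, and the first variable of the run is mapped to the entry of the copy containing $h(z)$.
- **(I2)** Once the $g$-image of the path to $z$ leaves $q$, the path uses only injective roles and its image descends.
- **(I3)** If the copy has mode $\nu$, then the run starts at a primary variable that is reached, over hard edges, from one that exhibits $\nu$.

Call $z$ *late* if its run has a looping step whose target is anonymous under $g$. Only late variables can have gone around a cycle of $G$.

**Claim 2.** Let $z$ be active.

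- (a) Suppose that $z$ is not late. If $h(z)$ is the entry, the run of $z$ is empty. If $f(z)$ is a variable, then $g(z)=f(z)$, and in a copy with a mode, $z$ is primary.
- (b) Suppose that $z$ is late. Then every functional role at $g(z)$ is bijective, and $\kappa$ maps no edge at $g(z)$ to a non-bijective edge of $q$.
- (c) If $h(z)$ is the weakened copy of $x$ in mode $A(x)$, then $A\notin\mathrm{tp}(z)$.

For (a), the $f$-image of the run uses only edges of $q$ and bridges, and these form a forest. It never backtracks, because $q'$ respects functionality. So it is a simple path, which gives the first statement.

Now let $g(z)$ be anonymous, and consider the steps after $g$ leaves $q$. If one of them is not functional, $f$ crosses a bridge to a designated child. It cannot cross back by an injective role, so $f(z)$ is not a variable, by (G2). Otherwise all these steps belong to the run, which is a simple path in the forest and cannot return to $q$ either. This gives $g(z)=f(z)$ whenever $f(z)$ is a variable. In a copy with a mode, the run is then a simple path in $q$ that starts at the topmost variable of the cell. So $z$ is primary, by (I3).

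For (b), the roles from the looping step onward form a path of bijective roles in $\Gamma_{\mathcal O}$, by (I2). If $T$ is the last of them, then $\mathrm{tp}(g(z))=\mathrm{cl}\{A_{T^-}\}$, and (C2) gives the first statement. Hence each edge at $g(z)$ is bijective or leads to a child for a non-functional role. The map $\kappa$ sends it to a bijective edge or to an edge that ends in a non-variable.

For (c), if $z$ is not late, use (a) and (I3). If it is late, then $h$ reached $h(z)$ by a $T$-edge that survived weakening. Thus $A\notin\mathrm{cl}\{A_{T^-}\}=\mathrm{tp}(g(z))$. This proves Claim 2.

As $q'$ is saturated, (c) implies that $\mathrm{tp}(z)\subseteq\mathrm{tp}(h(z))$ for every active $z$. It also implies that, in the situation of (c), $z$ has no $S$-edge with $A_S\preceq A$. Now let $z'$ be a successor of an active $z$, with edge $S(z,z')$.

*Case 1: $S$ is injective and $f(z')\notin G$.* Then $f(z')$ is a child generated by $S$, and $S$ is not leaky. All elements of its subtree are generated by injective roles without proper superroles. Since $q'$ respects functionality, $f$ can only descend from there. So if $C$ is the subquery at $z'$, then $\mathcal O\models A_S\sqsubseteq\exists S.C$. As $A_S\in\mathrm{tp}(h(z))$, we can extend $h$ to the whole subtree.

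*Case 2: $S$ is bijective and $f(z')\in G$.* Map $z'$ to the copy of $f(z')$ in the same cell copy, and make it active. Weakening has not deleted the required edge. Indeed, (c) excludes this if $h(z)$ is the weakened element, and by (G3) the other ends of deleted edges were discarded.

*Case 3: otherwise.* Then $S$ is not bijective. Consider the rule used for $h(z)$, $S$ and $f(z')$.

- It is not Rule 1. Otherwise $z$ is not late by (b), so its run is empty by (a). Then $z$ was reached by $S^-$ and has two $S$-neighbors in $q'$.
- It is not Rule 2, by (c).
- Suppose it is Rule 3 or 4. Then $z$ is not late by (b), so it is primary by (a). It follows that $g(z')=f(z')$ and that $z'$ is primary. For Rule 4, map $z'$ to the entry of the attached copy. For Rule 3, $z'$ is incomplete by (I3), so it exhibits some $\nu'$ by Claim 1. Map it to the entry of the copy in mode $\nu'$. In both cases $z'$ is active.
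- For Rule 5, map $z'$ to the entry of the attached copy and make it active.
- For Rule 6, the map from $G^+$ to its attached copy extends to a homomorphism from $M$ to $U_{D_\mu}$, as in Lemma 1. Compose it with $f$ on the whole subtree of $z'$.

(I1) and (I3) are preserved. For (I2), a new active variable either has its $g$-image in $q$ or is reached by an injective step. Such a step cannot lead from an anonymous element back to its parent, as $q'$ respects functionality. This completes the construction of $h$. ∎

For a word $w=R_1\cdots R_n$, write $\exists w.C$ for $\exists R_1\cdots\exists R_n.C$, and $w^-$ for $R_n^-\cdots R_1^-$. If $w$ is a path of $\Gamma_{\mathcal O}$, then $w$-labeled walks in universal models have two properties that we use repeatedly:

- They never backtrack. So a walk from an individual only descends once it becomes anonymous.
- By injectivity, they are determined by their last element.

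**Proof of Lemma 6.** Let $q=B\sqcap\exists R$. Extend each of $k$ given paths to a path $w$ whose last role leaks via some $S_w$. Let $\Omega$ be the set of these extensions. Let $q'$ be the prefix tree of $\Omega$, with $\exists S_w.\exists S_w^-.\exists w^-.B$ added at each node $w\in\Omega$. This ELIQ respects functionality and is implied by $q$. Its root lacks $B$, so it is a proper generalization.

Let $p$ be a frontier member with $p\subseteq q'$. Its root lacks $B$, since otherwise $p\subseteq q$. For $w\in\Omega$ of length $n$, the tree $U_p$ contains a $w$-walk $a_0,\dots,a_n$ from the root and a $w$-walk $b_0,\dots,b_n$ from a variable with $B$. The elements $a_n$ and $b_n$ have a common neighbor.

A homomorphism $U_p\to U_q$ sends both $a_0$ and $b_0$ to the root, and hence both $a_i$ and $b_i$ to depth $i$. So $a_i=b_j$ would imply $i=j$ and then $a_0=b_0$. The two walks are therefore disjoint.

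Suppose that $a_{n-1}$ is anonymous. Then $b_n$ is in the subtree of $a_{n-1}$ or equals $a_{n-2}$. In both cases the walks meet, a contradiction. So every proper prefix of a word in $\Omega$ labels the path from the root to a variable of $p$, and different prefixes give different variables. Deleting the last role from each of the $k$ given paths leaves at least $k/\rho$ such prefixes. ∎

## C Proofs for Section 4

**Proof of Lemma 7.** Near elements have all their leaky children in $G_0$. By Lemma 4, their ports are complete, so they never receive new edges. The degree of all other elements is bounded in terms of $\mathcal O$.

*Step (b) can be carried out.* Each $r$ is a partial injection between two sets of ports of equal size, so it extends to a bijection. Suppose that a new edge $r(e,f)$ is a loop or is parallel to another edge. Choose a new edge $r(e',f')$ whose ends are neither equal nor adjacent to $e$ or $f$. By the degree bound, one exists if we add a sufficiently large constant number of extra ports of each sort. Replace the two edges by $r(e,f')$ and $r(e',f)$. This never creates a loop, and once no loops remain, it creates no parallel edges. So we can remove first all loops and then all parallel edges.

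*Termination.* Every step is applied to an element or piece of $G_0$, or to a single added element or one of its singleton pieces. Consider a chain $u_1,u_2,\dots$ of added elements in which $u_{i+1}$ is added by a step at $u_i$. Join $u_i$ to $u_{i+1}$ by the edge added in (a), or by a shortest path in the piece completed in (b). The labels of each such segment form a path in $L_{\mathcal O}$.

Let $T$ be the last role of one segment, and $R$ the first role of the next. Their common element has type $\mathrm{cl}\{A_{T^-}\}$ and already had a $T^-$-neighbor. So $T\to R$ is an arc. Either one of $T,R$ is not looping, or $T^-$ and $R$ have different sorts. By (C1), this arc lies on no cycle.

A path contains fewer such arcs than $L_{\mathcal O}$ has vertices, so chains have bounded length. Hence the construction terminates, and for fixed $\mathcal O$ the number of elements of $G_W$ is linear in that of $G_0$.

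*Size of $G_0$.* If positions are depths, $G_0$ is clearly finite. Otherwise, a near element is given by a variable and a path in $L_{\mathcal O}$. Each non-looping role occurs at most once on that path. Each maximal segment of looping roles is a reduced word, so it is determined by the positions of its two ends, which lie in $W$. For fixed $\mathcal O$, there are thus polynomially many near elements.

*(G1).* Along bijective edges only $\top$ is pushed, and Step (a) adds ordinary children. So $G_W$ is saturated and respects functionality. As in Lemma 1, $M_W$ satisfies all inclusions and functionality assertions. Every type in $G_W$ is satisfiable, and hence so are all types and roles in the attached trees. Adjacent elements are joined by a single edge with a satisfiable role. So the disjointness constraints hold as well. The variables are near and keep their edges.

*(G2).* Contract the components formed by looping edges. For $G_0$, the result is a tree. Step (a) adds a leaf to it, and Step (b) leaves it unchanged.

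*(G3).* Let $Z$ be the union of the subtrees of $G_0$ at the children of $x$ generated by roles $S$ with $A_S\preceq A$. A link that leaves $Z$ ends in a port $(x,s)$ with $s\preceq A$, and all links of such a port lead into $Z$. So a piece that meets $Z$ contains only ports of $Z$ and of $x$. Since $x$ gets no new edges, $Z$ and the elements added to it stay connected to the rest only through the edges in question.

*(G4) and the claim on $d$.* The structures $M_W$ and $U_q$ share the near elements, their incident edges, and the subtrees outside the hull that hang from them. A walk can leave this common part only by stepping to a hull child whose position is not in $W$. By $(\ast)$, no homomorphism $d\to M_W$ does so. It is therefore a homomorphism into $U_q$, and $q\subseteq d$. Taking $d=q$ and using Lemma 3 gives (G4). ∎

**Proof of Lemma 8.** Let $c=R_1\cdots R_m$ be a cycle of $L_{\mathcal O}$, and put $R_0=R_m$. Let $t$ be a word such that $ct$ is a path of $L_{\mathcal O}$. For $n\geq2$, write $w_n=c^nt=R_1\cdots R_\ell$. A *probe* is an operator
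$$\lambda_n(C)=\exists w_n.\exists S_1.\exists S_2^-.\exists w_n^-.C$$
of one of three kinds:

- *neutral:* $S_1=S_2$, $R_\ell$ leaks via $S_1$, and $S_1$ is not a superrole of $R_{\ell-1}$;
- *forward:* $t$ is a prefix of $c$, $S_2$ is the next role on the cycle, and $S_1$ is a proper superrole of $S_2$;
- *backward:* the same, with $S_1$ and $S_2$ exchanged.

In each case, the path of the probe respects functionality, and $\mathcal O\models C\sqcap\exists R_1\sqsubseteq\lambda_n(C)$.

If some role on $c$ has a proper superrole, there are both forward and backward probes. Otherwise there is a neutral one. To see this, choose a shortest $t$ such that $R_\ell$ leaks. Then $R_{\ell-1}$ lies on $c$ or does not leak, so it has no proper superrole.

**Claim.** Let $\mathcal A$ be satisfiable with at most $k$ individuals, and let $n\ge k+5$. Let $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$ be $w_n$-walks in $U_{\mathcal A}$ from individuals $a$ and $b$. Suppose that $S_1(a_\ell,e)$ and $S_2(b_\ell,e)$ hold for some $e$. Then one of the following holds:

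- (i) $a=b$;
- (ii) $a_{jm}=a$ for some $1\le j\le k$;
- (iii) the probe is forward, and $a$ has an $R_m^-$-neighbor;
- (iv) the probe is backward, and an $R_{m-1}R_m$-walk leads from $a$ to $b$.

If $a_0,a_m,\dots,a_{km}$ are all individuals, two of them coincide, and injectivity gives (ii). Otherwise, $a_\ell$ has depth at least $5m$ in an anonymous tree. That tree also contains $b_\ell$, and both walks descend in it. If $a_\ell$ and $b_\ell$ are equal or siblings, then $a_{\ell-1}=b_{\ell-1}$, and (i) follows. If not, one is the grandparent of the other.

Suppose that $a_\ell=b_{\ell-2}$ and $e=b_{\ell-1}$. Then $R_{\ell-1}\sqsubseteq^*S_1$, so the probe is not neutral. Also $R_\ell\sqsubseteq^*S_2^-$. For a forward probe, (R1) would give $S_2=R_\ell^-$, contradicting the arc $R_\ell\to S_2$. So the probe is backward. The last $m$ steps of the first walk lie on the second, so $R_i=R_{i+2}$ all around the cycle. Injectivity now gives $b=a_2$, and (iv) holds.

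Symmetrically, $b_\ell=a_{\ell-2}$ implies that the probe is forward and $a=b_2$, and (iii) holds. This proves the Claim.

Let $B,B'$ be names not in $\mathcal O$. In a universal model, they hold only where they are asserted. In each case below, $q$ is satisfiable, $q_n$ respects functionality, and $q\subseteq q_n$. We show that $q_n\not\subseteq q$. We then assume that $\mathcal A\models q_n$, for a satisfiable $\mathcal A$ and $n$ as in the lemma, and show that $\mathcal A\models q$.

*Case 1: some cycle has $\mathcal O\not\models\exists R_1\sqsubseteq\exists R_m^-$.* Take a neutral or forward probe, and put
$$q=B\sqcap\exists R_m^-,\qquad q_n=B\sqcap\lambda_n(q).$$
As $S_1$ is not injective, saturating $q_n$ pushes nothing back across the $S_1$-edge. By $(\dagger)$, the $i$-th variable on the first $w_n$-path has type $\mathrm{cl}\{A_{R_i^-}\}$, and the root has type $\mathrm{cl}\{B,A_{R_1}\}$. So $q_n\not\subseteq q$.

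If $\mathcal A\models q_n$, then each of (i)–(iii) gives the root an $R_m^-$-neighbor. So $\mathcal A\models q$.

*Case 2: some cycle has $R_m$ not functional.* Take a neutral or backward probe. Put $E=\exists R_{m-1}^-.(B\sqcap B')$ and $C=B\sqcap B'\sqcap\exists R_m^-.E$, and let
$$q=E\sqcap\exists R_m.(B\sqcap B'),\qquad q_n=E\sqcap\exists R_m.(B\sqcap\lambda_n(C))\sqcap\exists R_m.(B'\sqcap\lambda_n(C)).$$
No $R_m$-neighbor of the root of $U_{q_n}$ has both $B$ and $B'$. So $q_n\not\subseteq q$.

If $\mathcal A\models q_n$, apply the Claim to the two $R_m$-neighbors $y$ and $y'$ of the root, which have $B$ and $B'$, respectively. If (i) or (iv) holds for one of them, then it has both names; for (iv), use the definition of $C$ and injectivity. Otherwise, both start closed walks labeled $c^{k!}$. By injectivity, the last step of each walk comes from the root, so the walks have the same first element. Thus $y=y'$. Either way, $\mathcal A\models q$.

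*Case 3: (C1) holds and (C2) fails.* Take a shortest path violating (C2), and write it as $R_mt$, with $R_m$ the last role of a cycle $c$. Let $S$ be the functional role via which its last role leaks. By minimality, $t$ does not begin with $R_1$. By (R1), $S$ yields a neutral probe. Put
$$q=\exists S^-.\exists t^-.(B\sqcap B'\sqcap\exists R_1),\qquad q_n=\exists S^-.\exists t^-.(B'\sqcap\lambda_n(B\sqcap B')).$$
The only element of $U_{q_n}$ with $B$ has depth greater than $|t|+1$. So $q_n\not\subseteq q$.

If $\mathcal A\models q_n$, we obtain $a,b,e$ as in the Claim, with a $tS$-walk from $a$ to the root. If $a=b$, then $\mathcal A\models q$. Otherwise (ii) holds for $a$, and by symmetry for $b$. The roles in $c$ are functional and $k!$ divides $n$, so $a_{nm}=a$ and $b_{nm}=b$. The roles in $tS$ are functional too, so $e$ is the root. Hence a $tS$-walk leads from $b$ to the root, and $\mathcal A\models q$. ∎

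## D Proofs for Section 5

**Proof of Lemma 9.** Deleting edges preserves saturation and satisfiability, and the remaining individuals keep their children.

Let $\mathcal B$ be a result of $\mathsf{minimize}$. Suppose that a homomorphism $q_T\to U_{\mathcal B}$ misses an individual. Then it also misses that individual's anonymous descendants, so an incident edge could have been deleted. Hence every such homomorphism covers all individuals, and there are at most $|\mathrm{var}(q_T)|$ of them.

Let $\mathcal B_2$ be the doubling of $\mathcal B$. Each of its individuals has the type of its original, and every edge at the original lifts uniquely. So $\mathcal B_2$ is saturated, respects functionality, and maps to $\mathcal B$, which makes it satisfiable. Homomorphisms from trees into $U_{\mathcal B}$ lift to $U_{\mathcal B_2}$, so $\mathcal B_2\models q_T$.

Let $\mathcal B'=\mathsf{minimize}(\mathcal B_2)$. The projection $\mathcal B'\to\mathcal B$ covers every edge, since by Lemma 1 an uncovered edge could have been deleted from $\mathcal B$. If the projection were injective, the chosen cycle would lift to a closed walk. That is impossible, as the lift changes copies exactly once. So $\mathcal B'$ has more individuals than $\mathcal B$, and there are at most $|\mathrm{var}(q_T)|$ doublings.

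The final tree is reduced, because the edge to a redundant leaf would have been deleted. ∎

**Proof of Lemma 10.** By Lemma 9 and $(\ast)$, every result $d$ of $\mathsf{treeify}$ is reduced and satisfies $d\subseteq q_T$ and $\mathrm{pos}(d)\subseteq\mathrm{pos}(q_T)$. This gives the invariant, and it shows that $W$ grows at most $|\mathrm{var}(q_T)|$ times.

If the loop stops, then by Lemma 5, $q_T$ is not a proper generalization of $q$. Since $q\subseteq q_T$, the two are equivalent.

Now consider a round in which $q$ is replaced by $d$. We have $d\to D_\mu\to M_W$ and $\mathrm{pos}(d)\subseteq W$, so $q\subseteq d$ by Lemma 7. As $D_\mu\models d$ and $D_\mu\not\models q$, we also have $d\not\subseteq q$.

A homomorphism $d\to U_q$ covers all variables of $q$. Otherwise, some leaf $y$ would satisfy $q-y\subseteq d\subseteq q_T$, and $\mathsf{minimize}$ would have removed it. So the number of variables of the hypothesis never decreases, and it is at most $|\mathrm{var}(q_T)|$.

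If that number stays the same, the homomorphism is an isomorphism of the underlying trees. Each type in $d$, and each set of roles carried by an edge of $d$, is then included in its counterpart in $q$. At least one inclusion is strict, because $d\not\subseteq q$. This can happen only $O(|\mathrm{var}(q_T)|\cdot(|\Sigma|+\|\mathcal O\|))$ times for each number of variables. The total number of rounds is therefore polynomial. ∎
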